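\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\miss}{\mathrm{miss}}

\title{Almost Optimal Pseudo-Deterministic Group Testing Algorithms\\ to Estimate the Number of Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pile of $n$ items contains at most $D$ defectives, and their number is to be estimated up to a factor $\Delta$ by group tests. Let $k$ be the largest integer below $D/\Delta^2$. Deterministic algorithms need $\Omega(k\log(n/D))$ tests. Randomized algorithms need far fewer, but two runs on the same pile may return different estimates. We determine the cost of making the estimate reproducible. An algorithm is $\delta$-pseudo-deterministic if for each defective set there is one fixed correct estimate that it returns with probability at least $1-\delta$.

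For $\Delta\ge 1+1/\log n$ we give an adaptive $\delta$-pseudo-deterministic algorithm that makes $k\log\min\{1/\delta,n/D\}+O(k\log\log n)$ tests, and we prove that $k\log\min\{1/\delta,n/D\}-O(k)$ tests are necessary. This settles the complexity up to a constant factor for $\delta\le 1/\log n$, and gives the leading constant for $\delta=(\log n)^{-\omega(1)}$ and $D=o(n)$. For constant $\delta$, the factor $\log n$ of the deterministic bound drops to $\log\log n$, so reproducible estimation is strictly easier than both deterministic estimation and exact counting.

We also show that some dependence on $n$ is unavoidable, and that for constant accuracy the algorithm runs in polynomial time given a fixed table of polynomial size.
\end{abstract}

\section{Introduction}
In \emph{group testing}, an unknown set $I$ of \emph{defective} items is hidden in a pile $X$ of $n$ items. An algorithm learns about $I$ by choosing subsets of $X$, called \emph{tests}, and being told which of them meet $I$. The method goes back to Dorfman's proposal for screening blood samples~\cite{Dor43}. Often one only wants the number $d=|I|$, for example to measure the share of carriers in an insect population~\cite{Tk62} or the prevalence of a rare disease~\cite{GH89}. A number $\hat d$ \emph{estimates $d$ up to a factor $\Delta$} if $d/\Delta\le\hat d\le \Delta d$.

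Randomized algorithms solve this problem cheaply. For constant $\Delta>1$, an expected number of $O(\log\log d+\log(1/\delta))$ adaptive tests gives an estimate with failure probability $\delta$~\cite{FJOPS16,BBHKS18}. Finding $d$ exactly costs more. Cheng~\cite{Cheng11} used $O(d\log d)$ tests, and Bshouty et al.~\cite{BHB20} obtained $(1+o(1))d\log(d/\delta)$ tests together with a lower bound of $(1-o(1))d\log(1/\delta)$ for $n=d^{\omega(1)}$.

For deterministic algorithms, estimating is almost as expensive as identifying the defectives. Suppose a bound $D\ge d$ is given, and let $k$ be the largest integer below $D/\Delta^2$. Agarwal, Flodin and Mazumdar~\cite{ALA17} showed that $\Omega(k\log(n/D))$ non-adaptive tests are necessary. Bshouty and Haddad-Zaknoon~\cite{BH20} proved the same bound for adaptive algorithms, and gave algorithms with $O(k(\log(n/D)+\log\Delta))$ tests.

A deterministic estimate has one property that the cheap randomized estimates lack: it is a function of the pile. Two laboratories that test the same pile report the same number, and a decision that depends on the estimate crossing a limit does not change when the experiment is repeated. This paper asks how much of the deterministic cost pays for this property.

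We call an algorithm \emph{$\delta$-pseudo-deterministic} if for every $I$ there is a correct estimate $F(I)$ that the algorithm returns with probability at least $1-\delta$. The notion is due to Gat and Goldwasser~\cite{GG11}. It has been studied for queries to single bits~\cite{GGR13}, for streaming~\cite{GGMW20}, for parity queries~\cite{Gav25} and for communication~\cite{GHRSSY25}, where the results on counting are mostly lower bounds. We know of no earlier treatment in group testing. Earlier work gives two ways to obtain a reproducible estimate. One is to use a deterministic algorithm. The other is to count exactly up to $k$, with $O(k\log(k/\delta))$ tests. For $D=\sqrt n$, $\Delta=2$ and constant $\delta$, both take order $D\log n$ tests.

Our main result is that, for $\Delta\ge1+1/\log n$ and $0\le\delta\le1/3$, the optimal number $m$ of adaptive tests satisfies
\begin{equation}\label{main}
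k\log\min\left\{\frac1\delta,\frac nD\right\}-O(k)\ \le\ m\ \le\ k\log\min\left\{\frac1\delta,\frac nD\right\}+O(k\log\log n).
\end{equation}
In the example above, $O(D\log\log n)$ tests suffice. So the factor $k$ in the deterministic bound is the price of reproducibility, while the factor $\log(n/D)$ is mostly the price of never erring. For $n\ge 16D$, our bounds match up to a constant factor when $\delta\le1/\log n$. They match up to a factor $1+o(1)$ when $\delta=(\log n)^{-\omega(1)}$ and $D=o(n)$. For $\delta=0$ they give $k\log(n/D)\pm O(k)$, which sharpens the adaptive bounds of~\cite{BH20}.

The upper bound is the main work. With $O(\log\log n)$ tests per defective, an algorithm can detect all but a small random fraction of the defectives. It learns neither their names nor where the missed ones are. The estimate must nevertheless be a fixed function of $I$, and near any jump of this function a single missed defective matters. We proceed in two steps. First we replace $I$ by a canonical set of \emph{marks} on a binary tree. There are almost exactly $|I|$ marks, and most of them can be computed without knowing any names beyond a small sample. Then we apply to the marks a variant of Ajtai's depth-three formula for approximate majority~\cite{Ajt83}. We show that the formula can be chosen so that, on every input, the clauses broken by the missed marks point to a short list of places where those marks can be. The algorithm checks these places exactly.

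We also prove that the term $O(k\log\log n)$ cannot be replaced by $O(k)$: if $n$ is large enough in terms of $D$, then $\Omega(k\log k)$ tests are necessary. The lemma behind this gives an $\Omega(D\log D)$ bound for exact counting with constant error when $n\ge100D^2$. Hence, for $D=n^{1/3}$ say, a reproducible estimate within a factor $1+1/\log n$ is asymptotically cheaper than the exact count. Table~\ref{tbl} lists the results.

Three things remain open. For constant $\delta$ and $n$ polynomial in $D$, our bounds are $\Omega(k)$ and $O(k\log\log n)$. Our formula is shown to exist by the probabilistic method, and we have no explicit construction of it. Finally, our algorithm is adaptive, and we do not know whether a non-adaptive one can do as well.

{\renewcommand{\arraystretch}{1.5}
\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Bound & Algorithm & Tests & Ref.\\
\hline\hline
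Lower & Deterministic & $\Omega(k\log\frac nD)$ & \cite{BH20}\\ \hline
Upper & Deterministic & $O(k(\log\frac nD+\log\Delta))$ & \cite{BH20}\\ \hline
Upper & Exact counting up to $k$ & $O(k\log\frac k\delta)$ & \cite{Cheng11,BHB20}\\ \hline\hline
Upper & Pseudo-deterministic & $k\log\min\{\frac1\delta,\frac nD\}+O(k\log\log n)$ & Theorem~\ref{thmUB}\\ \hline
Lower & Pseudo-deterministic & $k\log\min\{\frac1\delta,\frac nD\}-O(k)$ & Theorem~\ref{thmLB}\\ \hline
Lower & Pseudo-deterministic, $n\ge n_0(D)$ & $\Omega(k\log k)$ & Theorem~\ref{thmRamsey}\\ \hline
\end{tabular}
\end{center}
\caption{Adaptive algorithms with a reproducible output. Here $k=\lceil D/\Delta^2\rceil-1$ and $\Delta\ge1+1/\log n$.}
\label{tbl}
\end{table}}

\section{Definitions and Preliminary Results}
This section fixes the model and collects some simple algorithms. Logarithms are to base $2$.

The items are $X=[n]$ with $n\ge4$, the defective set is $I\subseteq X$, and $d=|I|$. A \emph{test} is a subset of $X$. It is \emph{positive} if it meets $I$ and \emph{negative} otherwise. All algorithms are \emph{adaptive}: a test may depend on earlier answers. The number of tests of an algorithm is the maximum over all allowed inputs and all outcomes of its coins.

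\begin{definition}
Let $\Delta>1$, let $D\le n$ be an integer and let $0\le\delta\le1/3$. A randomized algorithm is a \emph{$\delta$-pseudo-deterministic estimator} if there is a function $F$ such that, for every $I$ with $|I|\le D$, we have $|I|/\Delta\le F(I)\le\Delta|I|$ and the algorithm outputs $F(I)$ with probability at least $1-\delta$.
\end{definition}

The function $F$ does not depend on the coins, and different runs share no randomness. We write
$$k=\lceil D/\Delta^2\rceil-1,\qquad\mbox{so that}\qquad k<D/\Delta^2\le k+1 .$$
We assume $k\ge1$, since otherwise one test suffices. If an algorithm finds a number $N$ with
\begin{equation}\label{Ncond}
\min\{k+1,\ d/\Delta^2\}\le N\le d,
\end{equation}
then $\Delta N$ estimates $d$ up to a factor $\Delta$, because $k+1\ge d/\Delta^2$.

We use the following form of Chernoff's bound. If $Z$ is a sum of independent $\{0,1\}$-valued random variables with $\E[Z]\le\mu\le\Lambda$, then
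\begin{equation}\label{chernoff}
\Pr[Z>\Lambda]\le (e\mu/\Lambda)^{\Lambda}.
\end{equation}

The next lemma is the usual binary splitting method, see~\cite{Hw72}. A \emph{cell} is a set of items, and it is \emph{defective} if it meets $I$.

\begin{lemma}\label{search}
Let disjoint cells be arranged in $a$ groups of at most $Q$ cells each, and let $K\ge1$ be an integer. There is a deterministic algorithm {\bf Search} with \emph{limit} $K$ that makes at most $a+K(\lceil\log Q\rceil+1)$ tests. It finds all defective cells if there are at most $K$ of them, and otherwise reports that the limit is exceeded.
\end{lemma}
\begin{proof}
Take the groups in turn. Test the union of the cells of the current group that have not yet been found defective. If the test is negative, go to the next group. If it is positive and $K$ cells have already been found, report that the limit is exceeded. Otherwise find one more defective cell by binary search and repeat. Each found cell costs at most $\lceil\log Q\rceil+1$ tests, and each group costs at most one further test.
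\end{proof}

This gives the two baseline algorithms. The second follows the hashing method of~\cite{Cheng11,BHB20}.

\begin{lemma}\label{simple}
\begin{enumerate}
\item There is a deterministic estimator that makes $k\log(n/D)+O(k)$ tests.
\item For every integer $k\ge1$ and $\delta>0$, there is an algorithm that makes $k\log(1/\delta)+O(k\log(k+1))$ tests and outputs $\min\{d,k+1\}$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, split $X$ into at most $4n/\Delta^2$ cells of at most $\lfloor\Delta^2\rfloor$ items. Since $k\ge D/(2\Delta^2)$, the cells fit into $k$ groups of at most $\lceil 8n/D\rceil$ cells. {\bf Search} with limit $k$ gives the minimum $N$ of $k+1$ and the number of defective cells, and $N$ satisfies~(\ref{Ncond}).

For the second item, put each item independently into one of $\lceil (k+1)^2/\delta\rceil$ cells at random, and run {\bf Search} on this single group with limit $k$. Any fixed $\min\{d,k+1\}$ defectives fall into different cells with probability at least $1-\delta$.
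\end{proof}

\section{Upper Bound for Pseudo-Deterministic Algorithms}\label{secUB}
The goal of this section is the upper bound in~(\ref{main}). We state it for all $\Delta>1$.

\begin{theorem}\label{thmUB}
For every $\Delta>1$ and $0\le\delta\le1/3$ there is a $\delta$-pseudo-deterministic estimator that makes at most
$$k\log\min\left\{\frac1\delta,\frac nD\right\}+O\left(k\log\log n+k\log\frac{\Delta}{\Delta-1}\right)$$
tests.
\end{theorem}

It follows from a statement about approximate counting in which $D$ and $\Delta$ do not appear.

\begin{lemma}\label{count}
Let $k\ge1$ be an integer, $0<\epsilon\le1$ and $1/n\le\delta\le1/3$. There is a function $N$ with
$$\min\{k+1,\ |I|/(1+\epsilon)\}\le N(I)\le |I|\qquad\mbox{for all } I\subseteq X,$$
and an algorithm that, for every $I$, outputs $N(I)$ with probability at least $1-\delta$ and makes at most
$$(1+\epsilon)k\log\frac1\delta+O\left(k\log\frac{\log n}{\epsilon}\right)$$
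tests.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmUB}]
If $\delta\le D/n$, use the first item of Lemma~\ref{simple}. Otherwise $\delta\ge1/n$, and we apply Lemma~\ref{count} with $\epsilon=\min\{\Delta-1,1/\log n\}$. Then $N(I)$ satisfies~(\ref{Ncond}), so $F(I)=\Delta N(I)$ is a correct estimate. The bound on the number of tests follows because $\epsilon\log(1/\delta)\le1$.
\end{proof}

The rest of the section proves Lemma~\ref{count}. By adding non-defective items we may assume that $n=2^h$, and we may also assume $k\le n$. Put
$$\gamma=\epsilon/7,\qquad \ell=\lceil 16h/\gamma\rceil,\qquad B=\ell^2 .$$
If $k<\ell^5$, the second item of Lemma~\ref{simple} proves Lemma~\ref{count}. So from now on $\ell^5\le k\le n$. We will use freely that $\ell\ge112h$, that $h\ge3$ and that $(1+\gamma)^3\le1+\epsilon$.

\subsection{From Items to Marks}
Regard the items as the leaves of the complete binary tree of height $h$. For a node $v$, let $X_v$ be the set of items below it. If $v$ is internal, let $v0$ and $v1$ be its children. For integers $a,b\ge0$ define
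$$\phi(a,b)=\min\{a,B\}+\min\{b,B\}-\min\{a+b,B\}=\max\{0,\ \min\{a,B\}+\min\{b,B\}-B\}.$$
The second expression shows that $\phi$ is non-decreasing in each argument, takes values in $\{0,\ldots,B\}$, and vanishes when $a+b\le B$.

A \emph{mark} is a pair $(v,j)$ with $v$ an internal node and $j\in[B]$. The set $U$ of all marks satisfies $n\le|U|\le n^2$. The marks of a set $I$ are
$$M(I)=\{(v,j)\in U:\ j\le\phi(|I\cap X_{v0}|,|I\cap X_{v1}|)\}.$$
For $B=1$ these would be the branching nodes of the subtree spanned by $I$. A larger $B$ moves the marks up to nodes that have many defectives below them, and such nodes can be found by sampling.

\begin{lemma}\label{marks}
Let $I\subseteq X$.
\begin{enumerate}
\item $|M(I)|=\max\{0,|I|-B\}$.
\item If $J\subseteq I$, then $M(J)\subseteq M(I)$ and $|M(I)\setminus M(J)|\le|I\setminus J|$.
\item If $(v,j)\in M(I)$, then $|I\cap X_v|>B$, and $(v,j)\in M(J)$ for some $J\subseteq I$ with $|J|\le2B$.
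\item Whether a given mark belongs to $M(I)$ can be decided deterministically with at most $\ell^3$ tests.
\end{enumerate}
\end{lemma}
\begin{proof}
Sum the first expression for $\phi$ over all internal nodes. The term $\min\{|I\cap X_v|,B\}$ of every internal node other than the root cancels. The leaves contribute $|I|$ and the root contributes $-\min\{|I|,B\}$. This proves item~1. Item~2 follows from the monotonicity of $\phi$ and item~1.

By the second expression, the marks at $v$ depend only on $\min\{|I\cap X_{v0}|,B\}$ and $\min\{|I\cap X_{v1}|,B\}$. For item~3, keep up to $B$ defectives below each child. For item~4, run {\bf Search} with limit $B$ on the single items below each child. This takes at most $2(1+B(h+1))\le\ell^3$ tests.
\end{proof}

We refer to the procedure in item~4 as \emph{examining} a mark.

\subsection{A Threshold Formula That Is Cheap to Repair}
Fix a real number $s$ with $2\ell^3\le s\le n$, and let $q=\lceil16s/\gamma\rceil$. A \emph{term} is a colouring $\chi:U\to[q]$. The colours $1,\ldots,\ell$ are \emph{special}. For $Y\subseteq U$, let $\miss(\chi,Y)$ be the number of special colours that do not occur on $Y$. We say that $Y$ \emph{satisfies} $\chi$ if $\miss(\chi,Y)=0$.

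A \emph{clause} is a list of terms. It is satisfied by $Y$ if one of its terms is. In that case $Y$ has a subset of $\ell$ marks that satisfies the clause, which we call a \emph{witness}. A \emph{formula} $f$ is a list of clauses. We write $f(Y)=1$ if $Y$ satisfies all of them, and $f(Y)=0$ otherwise. This is a monotone function of $Y$.

A clause $C$ is \emph{fragile} for $Y$ if there is $Z\subseteq Y$ with $|Z|=\ell^2$ such that $Y\setminus Z$ does not satisfy $C$. For $Y\subseteq P\subseteq U$ and $t\in[\ell]$, put
$$w(\chi)=|\{u\in P:\chi(u)\mbox{ is special}\}|,\qquad W_t(C)=\sum_{\chi\in C:\ \miss(\chi,Y)\le t}w(\chi).$$
Thus $W_t(C)$ bounds the number of marks of $P$ that we must examine to evaluate all terms of $C$ that lack at most $t$ colours.

The first two properties below are those of Ajtai's construction~\cite{Ajt83}. The third is what our algorithm needs.

\begin{lemma}\label{formula}
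There is a formula $f$ with at most $2\ell s$ clauses that has the following properties.
\begin{enumerate}
\item If $|Y|\le s$, then $f(Y)=0$.
\item If $|Y|\ge(1+\gamma)s$, then $f(Y)=1$.
\item For all $Y\subseteq P\subseteq U$ with $s<|Y|\le2s$ and $|P|\le\ell^3s$, and all $t\in[\ell]$,
$$\sum_{C\mbox{\scriptsize\ fragile for }Y}W_t(C)\le\ell^{2t+9}s .$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p(y)$ be the probability that a fixed set of $y$ marks satisfies a uniformly random term. Write $(y)_\ell=y(y-1)\cdots(y-\ell+1)$. A union bound, and the event that each special colour occurs exactly once, give
\begin{equation}\label{pbounds}
(y)_\ell\,q^{-\ell}e^{-2\ell y/q}\le p(y)\le (y)_\ell\,q^{-\ell}\qquad (y\ge\ell).
\end{equation}
Let $p_*=p(\lfloor s\rfloor)$ and $T=\lfloor1/(2p_*)\rfloor$. Since $p_*\le(s/q)^\ell\le1/2$, we have $T\ge1/(4p_*)$. Let $f$ consist of $G=\lceil\ell s\rceil$ clauses of $T$ terms each, with all terms uniform and independent. We show that each property fails with probability at most $n^{-3}$.

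\medskip\noindent{\bf Property 1.}
A set of size $\lfloor s\rfloor$ satisfies a clause with probability at most $Tp_*\le1/2$. There are at most $n^{2s}$ such sets, so by monotonicity the property fails with probability at most $n^{2s}2^{-G}\le n^{-3}$.

\medskip\noindent{\bf Property 2.}
Let $y=\lceil(1+\gamma)s\rceil\le2s$. By~(\ref{pbounds}),
$$\frac{p(y)}{p_*}\ge(1+\gamma)^\ell e^{-4\ell s/q}\ge e^{\gamma\ell/2-\gamma\ell/4}\ge e^{4h}.$$
Hence $Tp(y)\ge n^3$. The property fails with probability at most $G\,2^{n^2}e^{-n^3}\le n^{-3}$.

\medskip\noindent{\bf Property 3.}
Fix $Y$, $P$ and $t$, and put $y=|Y|$ and $\mu=Tp(y)$. The idea is that $W_t(C)$ is typically proportional to $\mu$, while the probability that $C$ is fragile decays exponentially in $\mu$.

We first bound the probability of being fragile. If $Y$ satisfies a term, then a random $Z\subseteq Y$ of size $\ell^2$ avoids a fixed witness with probability at least $1-\ell^3/y\ge1/2$. Therefore $p(y-\ell^2)\ge p(y)/2$, and
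\begin{equation}\label{frag}
\Pr[C\mbox{ is fragile for }Y]\le y^{\ell^2}\left(1-p(y-\ell^2)\right)^T\le e^{\ell^3-\mu/2}.
\end{equation}

Next we bound the probability that a term lacks few colours. Let $p_j$ be the probability that the colours $1,\ldots,j$ all occur on $Y$, so $p_\ell=p(y)$. For $j<\ell$, take a colouring of $Y$ in which $1,\ldots,j$ occur and $j+1$ does not. At least $y-j$ of its marks can be recoloured to $j+1$ without losing any of $1,\ldots,j$. Each colouring obtained in this way has a single mark of colour $j+1$, so it arises at most $q$ times. Hence $(p_j-p_{j+1})(y-j)\le q\,p_{j+1}$. As $y-j\ge s/2$ and $q\le17s/\gamma$, we get $p_j\le(35/\gamma)p_{j+1}\le\ell\, p_{j+1}$. It follows that
\begin{equation}\label{near}
\Pr[\miss(\chi,Y)\le t]\le\binom{\ell}{t}p_{\ell-t}\le\ell^{2t}p(y).
\end{equation}

Now we bound the weight of such a term. Order $Y$, and condition on the position of the first occurrence in $Y$, if any, of each special colour. This determines $\miss(\chi,Y)$. The other marks of $P$ remain independent, and each is uniform on $[q]$ with some special colours excluded. So each of them is special with probability at most $\ell/q$. Since $|P|\ell/q\le\ell^4/16$, for $0<\theta\le\ell^{-4}$ the conditional expectation of $e^{\theta w(\chi)}$ is at most
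$$\exp\left(\theta\ell+(e^\theta-1)\ell^4/16\right)\le e^{\theta\ell^4/2}\le1+\theta\ell^4 .$$
Take $\theta=\frac12\ell^{-2t-4}$. By~(\ref{near}) and the independence of the terms,
\begin{equation}\label{mgf}
\E\left[e^{\theta W_t(C)}\right]\le\left(1+\ell^{2t}p(y)\,\theta\ell^4\right)^T\le e^{\mu/2}.
\end{equation}

Let $V(C)=W_t(C)$ if $C$ is fragile for $Y$, and $V(C)=0$ otherwise. By the Cauchy--Schwarz inequality, (\ref{frag}) and~(\ref{mgf}),
$$\E\left[e^{\theta V(C)/2}\right]\le1+\sqrt{e^{\ell^3-\mu/2}\cdot e^{\mu/2}}\le e^{\ell^3}.$$
The clauses are independent, so
$$\Pr\Big[\sum_C V(C)>\ell^{2t+9}s\Big]\le\exp\left(G\ell^3-\ell^5s/4\right)\le e^{-\ell^4s}.$$
The number of triples $(Y,P,t)$ is at most $\ell(4n^2)^{\ell^3s}\le e^{\ell^4s/2}$. A union bound completes the proof.
\end{proof}

\subsection{The Algorithm}
We first define the value to be computed. Let $s_i=2\ell^3(1+\gamma)^i$ for all $i\ge0$ with $s_i\le n$. For each such $i$, fix once and for all a formula $f_i$ given by Lemma~\ref{formula} with $s=s_i$.

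If $|I|\le\ell^4$, let $N(I)=|I|$. Otherwise $|M(I)|=|I|-\ell^2\ge(1+\gamma)s_0$, so there is a largest index $i^*$ with $f_{i^*}(M(I))=1$, and we let
$$N(I)=\min\{k+1,\ s_{i^*}\}.$$
In this case the first two properties in Lemma~\ref{formula} give
\begin{equation}\label{istar}
s_{i^*}<|M(I)|<(1+\gamma)^2s_{i^*}.
\end{equation}
Also $|M(I)|\le|I|\le(1+\gamma)|M(I)|$, so $|I|/(1+\epsilon)\le s_{i^*}\le|I|$. Thus $N$ satisfies the inequalities of Lemma~\ref{count}. Put
$$K=\lceil(1+\epsilon)(k+1)\rceil,\qquad Q=\lceil\ell^{23}/\delta\rceil,$$
and note that $N(I)=k+1$ whenever $|I|>K$.

The algorithm is given in Figure~\ref{alg}. It builds a set $H$ of internal nodes that contains the root and is closed under taking ancestors. A \emph{frontier} node is a node outside $H$ whose parent is in $H$. There are $|H|+1$ frontier nodes, and their sets $X_v$ partition $X$. The algorithm splits each of these sets into $Q$ random cells and finds the defective cells. For a node $v$ in $H$ or on the frontier, let $n_v$ be the number of defective cells below $v$. The algorithm then knows the sets
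\begin{equation}\label{known}
P=H\times[B],\qquad Y'=\{(v,j)\in P:\ j\le\phi(n_{v0},n_{v1})\}.
\end{equation}

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{0.88\textwidth}
{\bf Count}$(k,\epsilon,\delta)$
\begin{enumerate}
\item Run {\bf Search} on the single items with limit $\ell^4$. If it finds all defectives, output their number.
\item Put each item into a set $R$ independently with probability $3h/B$. Run {\bf Search} on the single items of $R$ with limit $\lfloor K/h\rfloor$. If the limit is exceeded, output $k+1$. Otherwise let $H$ consist of the root and all internal nodes above an item of $R\cap I$.
\item Choose $g:X\to[Q]$ uniformly at random. For each frontier node $v$, form the group of cells $X_v\cap g^{-1}(b)$, $b\in[Q]$. Run {\bf Search} with limit $K$. If the limit is exceeded, output $k+1$. Otherwise compute $P$ and $Y'$ by~(\ref{known}).
\item Call an index $i$ \emph{passed} if $(1+\gamma)s_i\le|Y'|$, or if $|Y'|/(1+\gamma)<s_i<(1+\gamma)|Y'|$ and {\bf Verify}$(i)$ accepts.
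\item Output $\min\{k+1,s_i\}$ for the largest passed index $i$, or $0$ if there is none.
\end{enumerate}
{\bf Verify}$(i)$
\begin{enumerate}
\item For each clause $C$ of $f_i$ that $Y'$ does not satisfy, go through its terms $\chi$ in increasing order of $\miss(\chi,Y')$.
\begin{enumerate}
\item Examine all marks $u\in P$ for which $\chi(u)$ is special.
\item If those that belong to $M(I)$ satisfy $\chi$, go to the next clause.
\item If $C$ has no further term, reject.
\end{enumerate}
\item Accept.
\end{enumerate}
{\bf Verify}$(i)$ also stops and rejects as soon as it would need more than $s_i$ tests.
\end{minipage}}}
\end{center}
\caption{Algorithm {\bf Count}. It halts at its first output.}
\label{alg}
\end{figure}

For the analysis, fix $I$ with $d>\ell^4$ and write $Y=M(I)$. Let $I'\subseteq I$ contain one defective from each defective cell. Then $n_v=|I'\cap X_v|$, so $Y'\subseteq M(I')\subseteq Y$. In particular, {\bf Verify}$(i)$ can accept only if $f_i(Y)=1$.

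Call $H$ \emph{good} if it contains every node $v$ with $|I\cap X_v|>B$. If $H$ is good, item~3 of Lemma~\ref{marks} gives $Y\subseteq P$ and $Y'=M(I')$. In the next two lemmas $H$ is fixed and good, and probabilities are over the choice of $g$. Put $\beta=4\ell^8/Q$.

\begin{lemma}\label{lost}
For every $Z\subseteq Y$ with $|Z|\le\ell^2$ and every integer $t\ge1$, we have $\Pr[|Z\setminus Y'|\ge t]\le\beta^t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{marks}, there is $J\subseteq I$ with $|J|\le2\ell^4$ and $Z\subseteq M(J)$. Let $J'$ be obtained from $J$ by deleting each item that has the same value of $g$ as a smaller item of $J$. Given the values on the smaller items, an item is deleted with probability at most $|J|/Q$. Therefore
$$\Pr[|J\setminus J'|\ge t]\le\binom{|J|}{t}\left(\frac{|J|}Q\right)^t\le\beta^t .$$
The items of $J'$ lie in different cells, so $|J'\cap X_v|\le n_v$ for every node $v$ in $H$ or on the frontier. Since $M(J')\subseteq Y\subseteq P$, the monotonicity of $\phi$ gives $M(J')\subseteq Y'$. Hence $|Z\setminus Y'|\le|M(J)\setminus M(J')|\le|J\setminus J'|$.
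\end{proof}

\begin{lemma}\label{repair}
{\bf Verify}$(i^*)$ rejects with probability at most $8\delta/\ell+n^{-2}$.
\end{lemma}
\begin{proof}
Write $s=s_{i^*}$. By~(\ref{istar}), $s<|Y|\le2s$. Also $|H|\le hd$ and $d=|Y|+B\le3s$, so $|P|\le3h\ell^2s\le\ell^3s$. Thus the third property in Lemma~\ref{formula} applies to $Y$ and $P$. Every clause is satisfied by $Y$, and $Y\subseteq P$. So the procedure would accept if it had no bound on its tests, and it remains to bound the number of tests it would make.

Let $C$ be a clause that is not fragile for $Y$. Choosing witnesses one after another, we find $\ell$ disjoint witnesses for $C$ in $Y$. If $Y'$ does not satisfy $C$, then it misses at least $\ell$ marks of their union. By Lemma~\ref{lost}, this has probability at most $\beta^\ell\le2^{-\ell}$. Hence, except with probability $2\ell s\,2^{-\ell}\le n^{-2}$, no tests are spent on such clauses.

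Now let $C$ be fragile. Fix a term $\chi_C$ of $C$ and a set $Z_C\subseteq Y$ of $\ell$ marks that satisfies it, and let $t_C=|Z_C\setminus Y'|$. If $t_C=0$, then $C$ costs nothing. Otherwise the work on $C$ ends at $\chi_C$ at the latest. Every term $\chi$ processed until then has
$$\miss(\chi,Y)\le\miss(\chi,Y')\le\miss(\chi_C,Y')\le t_C,$$
so at most $W_{t_C}(C)$ marks are examined. Each examination takes at most $\ell^3$ tests. By Lemmas~\ref{lost} and~\ref{formula}, the expected number of tests spent on fragile clauses is at most
$$\ell^3\sum_{t=1}^{\ell}\beta^t\sum_{C\mbox{\scriptsize\ fragile}}W_t(C)\le\ell^{12}s\sum_{t\ge1}(\beta\ell^2)^t\le2\beta\ell^{14}s\le\frac{8\delta s}{\ell}.$$
By Markov's inequality, this number exceeds $s$ with probability at most $8\delta/\ell$.
\end{proof}

We can now finish the proof.

\begin{proof}[Proof of Lemma~\ref{count}]
We first count the tests, using Lemma~\ref{search}. Step~1 makes at most $1+\ell^4(h+1)\le k$ tests, and step~2 at most $2K+1$. If step~3 is reached, then $|H|\le K$, so it makes $K\log Q+O(K)$ tests. In step~4 we have $|Y'|\le K$, and {\bf Verify} is called at most twice, with at most $2K$ tests each time. Finally, $K\le(1+\epsilon)k+3$, and $\log Q=\log(1/\delta)+O(\log\ell)=O(k)$. The total is $(1+\epsilon)k\log(1/\delta)+O(k\log\ell)$, as claimed.

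If $d\le\ell^4$, step~1 outputs $N(I)$. For $d>\ell^4$, consider the following four events.
\begin{enumerate}
\item[(a)] $d\le K$ and the limit in step~2 is exceeded. For $d\le K$ we have $\E[|R\cap I|]\le K/(6h)$. By~(\ref{chernoff}), the probability of this event is at most $2^{-K/h}\le n^{-2}$.
\item[(b)] Some node with more than $B$ defectives below it has no item of $R\cap I$ below it. This has probability at most $ne^{-3h}\le n^{-2}$. Outside this event, $H$ is good.
\item[(c)] $H$ is good and $|Y|>(1+\gamma)|Y'|$. If $H$ is good, each frontier node has at most $B$ defectives below it, so $\E[|Y\setminus Y'|]\le\E[|I\setminus I'|]\le dB/Q$. The event requires $|Y\setminus Y'|>\gamma|Y|/2\ge\gamma d/4$. Its probability is therefore at most $4B/(\gamma Q)\le\delta/\ell$.
\item[(d)] $H$ is good and {\bf Verify}$(i^*)$ would reject. Lemma~\ref{repair} bounds this probability.
\end{enumerate}
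Since $\delta\ge1/n$, the sum of these probabilities is at most $3n^{-2}+9\delta/\ell\le\delta$.

Suppose that none of the four events occurs. If the algorithm halts in step~2 or~3, then $d>K$, and its output $k+1$ equals $N(I)$. Otherwise, every passed index $i$ has $f_i(Y)=1$, either by the second property in Lemma~\ref{formula} or because {\bf Verify}$(i)$ accepted. By~(\ref{istar}) and~(c), $s_{i^*}<|Y|\le(1+\gamma)|Y'|$, so by~(d) the index $i^*$ is passed. Hence $i^*$ is the largest passed index, and the output is $N(I)$.
\end{proof}

\section{Lower Bound for Pseudo-Deterministic Algorithms}
Here we prove the lower bound in~(\ref{main}).

\begin{theorem}\label{thmLB}
For every $\Delta>1$ and $0\le\delta\le1/3$, every $\delta$-pseudo-deterministic estimator makes at least
$$k\log\min\left\{\frac1\delta,\frac nD\right\}-2k-2$$
tests.
\end{theorem}

The proof combines the counting argument of~\cite{ALA17,BH20} with the standard device of passing to a largest input with a small output, see for example~\cite[Section 2]{GHRSSY25}. It rests on the following lemma. For a run of an algorithm, let $S$ be the set of items that lie in no negative test.

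\begin{lemma}\label{survive}
Fix a $\delta$-pseudo-deterministic estimator. Every set $A$ of $k$ items is contained in a set $V_A$ of fewer than $D$ items such that, on input $V_A$, we have $|S|\le D+3\delta n$ with probability at least $1/3$.
\end{lemma}
\begin{proof}
We have $F(A)\le\Delta k$. Let $V_A$ be a largest superset of $A$ with at most $D$ items and $F(V_A)\le\Delta k$. Every set $V$ of $D$ items has $F(V)\ge D/\Delta>\Delta k$, so $|V_A|<D$. By maximality, $F(V_A\cup\{x\})\ne F(V_A)$ for every $x\notin V_A$.

Run the algorithm on $V_A$, and call the run correct if it outputs $F(V_A)$. If $x\in S\setminus V_A$, then the run on $V_A\cup\{x\}$ with the same coins is identical. So for each $x\notin V_A$, the probability that the run on $V_A$ is correct and $x\in S$ is at most $\delta$. By Markov's inequality, the probability that the run is correct and $|S\setminus V_A|>3\delta n$ is at most $1/3$. The run is correct with probability at least $2/3$, and the lemma follows.
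\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLB}]
Let $m$ be the number of tests and $r=\lfloor D+3\delta n\rfloor\le4\max\{D,\delta n\}$. If $r>n$ the claimed bound is negative, so assume $r\le n$. By Lemma~\ref{survive}, we can fix the coins so that $|S|\le r$ on input $V_A$ for at least a third of the sets $A$. With the coins fixed there are at most $2^m$ sequences of answers. Each of them determines $S$, and $A\subseteq S$. Therefore
$$2^m\ge\frac13\binom nk\Big/\binom rk\ge\frac13\left(\frac nr\right)^k,$$
which gives the bound.
\end{proof}

Taking the most frequent output of a constant number of runs reduces $\delta$ from $1/3$ to $1/16$. Hence, for $n\ge16D$, Theorem~\ref{thmLB} gives $\Omega(k\log\min\{1/\delta,n/D\})$ tests for all $\delta\le1/3$, and in particular $\Omega(k)$ tests for constant $\delta$.

\section{Lower Bound for Very Large Piles}
The bound of Theorem~\ref{thmLB} stops growing with $n$ once $n\ge D/\delta$. We now show that the true complexity does not.

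\begin{theorem}\label{thmRamsey}
For every $D$ there is $n_0$ such that, for all $n\ge n_0$ and $\Delta>1$, every $(1/3)$-pseudo-deterministic estimator makes $\Omega(k\log k)$ tests.
\end{theorem}

This matches the second item of Lemma~\ref{simple}. The proof reduces estimation to telling two consecutive sizes apart.

\begin{lemma}\label{exact}
Let $n\ge100(j+1)^2$. An algorithm that accepts every $I$ of size $j+1$ with probability at least $2/3$, and every $I$ of size $j$ with probability at most $1/3$, makes $\Omega(j\log j)$ tests.
\end{lemma}

Without the promise on $|I|$, this order of growth also follows from Sa\u{g}lam's communication lower bound for Hamming distance~\cite{Sag18}, because a test on the difference of two strings is an equality query and such queries can be simulated with constant overhead~\cite{HR24}. We give a direct proof. It takes from~\cite{Sag18} the idea of comparing three consecutive sizes through near log-convexity.

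\begin{proof}
Assume $j\ge20$. By a constant number of repetitions, reduce the error to $1/200$. Let $m$ be the resulting number of tests, and stop the algorithm after $m$ tests on all other inputs as well. Let $\Pr_i$ denote probability when $I=\{x_1,\ldots,x_i\}$ for independent uniform items $x_1,\ldots,x_i$. For $i\le j+1$ these items are distinct except with probability $1/200$. So we can fix the coins such that
$$\Pr_j[\mbox{accept}]\le1/50,\qquad\Pr_{j+1}[\mbox{accept}]\ge49/50 .$$

Let $\tau$ be the list of tests and answers on input $I$. For an item $x$, let $\Gamma(x)$ be the set of tests of $\tau$ that contain $x$. Let $\emptyset=A_0\subsetneq A_1\subsetneq\cdots\subsetneq A_r$ be the distinct sets among the unions $\Gamma(x_1)\cup\cdots\cup\Gamma(x_u)$, $0\le u\le i$. We call $\omega=(\tau,A_0,\ldots,A_r)$ the \emph{trace} of the sequence. The set $A_r$ is the set of positive tests of $\tau$. Therefore any sequence whose unions, formed with the tests of $\tau$, pass through exactly $A_0,\ldots,A_r$ leads to the same run and has trace $\omega$.

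These unions form a Markov chain. It stays at $A_u$ with probability $\rho_u$, the fraction of items $x$ with $\Gamma(x)\subseteq A_u$. Let $a$ be the product of the probabilities of its $r$ moves. For $i\ge r$, the probability of the trace $\omega$ is
$$\pi_i(\omega)=a\,b_{i-r},\qquad\mbox{where}\qquad b_t=\sum_{t_0+\cdots+t_r=t}\rho_0^{t_0}\cdots\rho_r^{t_r}.$$
Let $L=\sum_u\rho_uE_u$, where the $E_u$ are independent exponential random variables of mean $1$. Then $b_t=\E[L^t]/t!$, so the Cauchy--Schwarz inequality gives $b_t^2\le2b_{t-1}b_{t+1}$ for $t\ge1$. We split the accepting traces of sequences of length $j+1$ into three classes.

\medskip\noindent{\bf Case I.} $r\le j$. Here $\pi_{j+1}(\omega)\le\sqrt{2\pi_j(\omega)\pi_{j+2}(\omega)}$. Summing and using Cauchy--Schwarz again, these traces have total probability at most $\sqrt{2\,\Pr_j[\mbox{accept}]}\le1/5$.

\medskip\noindent{\bf Case II.} $r=j+1$ and $\sum_u\rho_u\ge10$. Here $\pi_{j+2}(\omega)=\pi_{j+1}(\omega)\sum_u\rho_u$, so these traces have total probability at most $1/10$.

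\medskip\noindent{\bf Case III.} $r=j+1$ and $\sum_u\rho_u<10$. Let $u=\lceil j/2\rceil$. The numbers $\rho_0,\ldots,\rho_r$ are non-decreasing, so $\rho_u\le20/j$. The items $x_1,\ldots,x_u$ all lie in the set $\{x:\Gamma(x)\subseteq A_u\}$, which has density $\rho_u$. This set is determined by $(\tau,A_u)$, and there are at most $4^m$ such pairs. So these traces have total probability at most $4^m(20/j)^{j/2}$.

\medskip
Altogether $49/50\le1/5+1/10+4^m(20/j)^{j/2}$, and thus $m\ge\frac j4\log\frac j{20}-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRamsey}]
Call a set $I$ of at most $D$ items \emph{low} if $F(I)\le\Delta k$. Ramsey's theorem~\cite{Ram30} states that, for all $i$ and $r$, every $2$-colouring of the $i$-subsets of a large enough set is constant on the $i$-subsets of some $r$ elements. Apply it for $i=1,\ldots,D$ in turn. If $n$ is large enough in terms of $D$, we obtain $100D^2$ items among whose subsets being low depends only on the size.

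Sets of size $k$ are low and sets of size $D$ are not. Hence there is $j$ with $k\le j<D$ such that, within these items, all sets of size $j$ are low and no set of size $j+1$ is low. Accepting when the output exceeds $\Delta k$ gives an algorithm as in Lemma~\ref{exact}, so the estimator makes $\Omega(j\log j)=\Omega(k\log k)$ tests.
\end{proof}

\section{Polynomial Time Algorithm}
The only non-constructive part of Section~\ref{secUB} is the choice of the formulas. For constant accuracy they are small enough to be stored.

\begin{theorem}\label{thmPoly}
Fix $0<\epsilon\le1$. For every $n$ there is a table of ${\rm poly}(n)$ bits with the following property. Given the table, for all $D$, all $\Delta\ge1+\epsilon$ and all $1/n\le\delta\le1/3$, there is a polynomial time $\delta$-pseudo-deterministic estimator that makes at most
$$(1+\epsilon)k\log\frac1\delta+O(k\log\log n)$$
tests. A randomized polynomial time procedure outputs such a table with probability at least $1-1/n$.
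\end{theorem}
\begin{proof}
The case $k<\ell^5$ needs no table. Otherwise the table consists of the formulas $f_i$, which depend only on $n$ and $\epsilon$. There are at most $\ell$ of them, and each has at most $2\ell n$ clauses. By~(\ref{pbounds}),
$$p_*\ge\left(\frac{s}{2q}\right)^\ell e^{-\ell}\ge\left(\frac\gamma{100}\right)^\ell,$$
so a clause has $T\le(100/\gamma)^\ell=n^{O(\log(2/\epsilon)/\epsilon)}$ terms. Each term is a list of at most $n^2$ colours. The table therefore has polynomial size, and {\bf Count} runs in polynomial time. By~(\ref{Ncond}), multiplying its output by $\Delta$ gives the estimator.

The value $p_*$, and hence $T$, can be computed in polynomial time by inclusion and exclusion. The proof of Lemma~\ref{formula} shows that each random formula fails with probability at most $3n^{-3}$, so all of them are correct with probability at least $1-1/n$.
\end{proof}

The table is drawn once and can be published. Its guarantee holds for all defective sets at the same time, including sets chosen with full knowledge of the table.

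\end{document}
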